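# A sharp threshold for kNN cross-validation of the conditional density and mode with Gaussian functional spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When curves are recorded on a lattice, the nearest neighbors of a curve may be the curves of adjacent sites, whose responses carry almost the same error. We determine when this makes the leave-one-out choice of the number of neighbors inconsistent. The curves form an infinite-dimensional Gaussian field with product covariance and polynomially bounded eigenvalues. The errors form an independent Gaussian field, and both correlations decay exponentially on a scale $s_n$. We use local constant weights, a kernel that is positive at its boundary, a fixed response bandwidth and least-squares cross-validation. Let $h_n$ be the typical distance from a curve to the nearest of $n$ independent curves, let $H$ be the spatial roughness index, and suppose that $s_n^Hh_n\to\tau<\infty$. We prove that, in the additive model, the estimators of the smoothed conditional density and of the conditional mode are consistent if and only if an explicit function of $\tau$ is at most $1/2$. Above this threshold the selected number of neighbors stays bounded. For Brownian curves on a planar lattice, with squared exponential correlation, uniform kernel and no nugget, the critical scale is about $0.75\sqrt{\log n}$ lattice steps. For every finite $\tau$, deleting a bounded number of adjacent sites restores consistency.

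**Keywords:** $k$ nearest neighbors; spatial functional data analysis; cross-validation; conditional density; conditional mode

**Mathematics Subject Classification:** 62G07, 62G20, 62M40, 62R10

## 1. Introduction

The $k$ nearest neighbors (kNN) method is a standard way of relating a scalar response to a random curve (Ferraty and Vieu [1]). The integer $k$ is usually chosen by leaving out one observation at a time, and for independent data this practice is well supported. Li [2] and Azadkia [3] studied it for Euclidean regressors, and Rachdi and Vieu [4] proved the optimality of cross-validated bandwidths for functional regressors. Kara et al. [5] established consistency uniformly in the number of neighbors (UNN). Their result covers any data-driven $k$ confined to a suitable range whose lower end tends to infinity.

The spatial case is more recent. Alshahrani et al. [6] gave UNN rates for local linear estimators of the conditional density and mode on a functional random field. Bouka [7] studied spatial functional kNN regression under polynomial small ball probabilities, and Gao et al. [8] studied nearest neighbor radii under dependent sampling. In the simulation of [6], curves and errors are built from Gaussian fields with correlation lengths of several lattice steps, and $k$ is selected by leave-one-out cross-validation. A UNN theorem does not say whether the selected $k$ falls in the range where it applies.

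Two opposite behaviors are known for cross-validation with dependent data. If the regressor is a fixed mixing process, ordinary cross-validation remains optimal (Härdle and Vieu [9]). If the regressor is time itself, positively correlated errors lead it to undersmooth (Altman [10], Hart [11], Chu and Marron [12]). Rabinowicz and Rosset [13] studied its bias for general correlated data. In spatial applications one often deletes a buffer whose radius is the correlation length (Le Rest et al. [14], Roberts et al. [15]).

Functional spatial data lie between these two cases. The regressor is not the location, but in infinite dimension unrelated curves are so far apart that closeness of curves may reveal closeness of sites. We therefore ask how long the spatial correlation can be before cross-validation selects the neighbors for their location. To our knowledge, this question has not been studied.

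We answer it for Gaussian fields of curves and local constant weights, under hypotheses (A1)–(A6) below. For the uniform kernel and errors without nugget, the answer is as follows. Count the nearby sites whose curves are closer to a given curve than those of all remote sites. Cross-validation is consistent if and only if the limiting expectation of this count is at most one half. When the eigenvalues of the curves decay like a power, the critical correlation length is only a power of $\log n$.

The value $1/2$ comes from a competition between a variance and twice a covariance, as in [10–12]. Here there are two new difficulties. (1) The neighbors responsible for the covariance are random, and their number depends on the exact distance to the nearest remote curve. We find this distance without assuming any regularity of the eigenvalues, by a tilting argument related to Dereich [16] and Dembo and Kontoyiannis [17]. (2) Adjacent curves are almost equal, so remote neighbors might arrive in clusters, as Gaussian extremes do in a comparable regime (Hsing et al. [18]). We show that infinite dimension prevents this. Consequently the dependence changes the limit of the criterion but not the limit of the true risk.

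Section 2 describes the model and the estimator. Section 3 contains the hypotheses and the main results. Section 4 computes the threshold in examples, and Section 5 concludes. The auxiliary results are proved in the Appendix.

## 2. Models and estimator

### 2.1. The spatial functional model

Let $\mathcal F$ be a Hilbert space with orthonormal basis $(\phi_q)_{q\ge1}$. Let $\mu$ be the law of $Z=\sum_q\sqrt{\lambda_q}\,g_q\phi_q$, where the $g_q$ are independent standard normal variables. We write $\zeta_z(t)=\mu(B(z,t))$ for the measure of a closed ball. The sites form the rectangle $\prod_{\vartheta\le M}\{1,\dots,n_\vartheta\}\subset\mathbb Z^M$. Their number is $n$, and limits are taken as $\min_\vartheta n_\vartheta\to\infty$.

The curves are
$$Z_{\mathbf i}=\sum_{q\ge1}\sqrt{\lambda_q}\,G_q(\mathbf i/s)\,\phi_q ,\tag{2.1}$$
where the $G_q$ are independent centered stationary Gaussian fields on $\mathbb R^M$, with unit variance and correlation function $\rho$. The scale $s=s_n\ge1$ is measured in lattice steps. It may grow with $n$, as happens when a network is made denser while it is being extended.

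The errors $\varepsilon_{\mathbf i}$ form a centered Gaussian field with unit variance, independent of the curves, such that
$$\operatorname{Cov}(\varepsilon_{\mathbf i},\varepsilon_{\mathbf j})=\eta_0\,\rho_\varepsilon\big((\mathbf i-\mathbf j)/s\big),\qquad \mathbf i\ne\mathbf j .$$
Here $\rho_\varepsilon$ is a correlation function and $\eta_0\in(0,1]$. Thus $1-\eta_0$ is the nugget.

To treat several targets at once, we take responses $Y_{\mathbf i}=\Psi(Z_{\mathbf i},\varepsilon_{\mathbf i})$ in a separable Hilbert space. For standard normal variables $\varepsilon,\varepsilon'$ with correlation $\eta_0$, put
$$m(z)=\mathbb E\Psi(z,\varepsilon),\qquad v(z)=\mathbb E\|\Psi(z,\varepsilon)-m(z)\|^2,$$
$$c(z)=\mathbb E\langle\Psi(z,\varepsilon)-m(z),\Psi(z,\varepsilon')-m(z)\rangle .$$
The Bayes risk for predicting $Y$ from $Z$ is $\sigma^2=\mathbb Ev(Z)$. We set $\eta=\mathbb Ec(Z)/\sigma^2$. The Hermite expansion shows that $\eta\in(0,1]$, with $\eta=1$ when there is no nugget.

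The main example is the additive model
$$W_{\mathbf i}=r(Z_{\mathbf i})+\varepsilon_{\mathbf i},\qquad Y_{\mathbf i}=b^{-1}\delta\big((\,\cdot-W_{\mathbf i})/b\big)\in L^2(\mathbb R),\tag{2.2}$$
where $\delta$ is a kernel and $b>0$ is fixed. Then $m(z)$ is the conditional density of $W$ given $Z=z$, smoothed at bandwidth $b$. Bounded real responses give ordinary regression.

### 2.2. Methodology and background

Given $z$, let $\mathbf j_1,\mathbf j_2,\dots$ be the sites ordered by the distances $d_1\le d_2\le\cdots$ from their curves to $z$, with ties broken in a fixed way. The kNN estimator and its risk are
$$\widehat m_k(z)=\sum_{l\le k}w_lY_{\mathbf j_l},\qquad w_l=\frac{K(d_l/d_k)}{\sum_{l'\le k}K(d_{l'}/d_k)},\tag{2.3}$$
$$R(k)=\int\|\widehat m_k(z)-m(z)\|^2\mu(dz).$$
Fix a buffer radius $\beta\ge0$, and let $\widehat m_k^{-\mathbf i}$ be computed from the sites with $|\mathbf j-\mathbf i|>\beta$. The choice $\beta=0$ is ordinary leave-one-out. We let $\widehat k$ be a minimizer over $k_0\le k\le\bar k_n$ of
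$$CV(k)=\frac1n\sum_{\mathbf i}\big\|Y_{\mathbf i}-\widehat m_k^{-\mathbf i}(Z_{\mathbf i})\big\|^2 .$$

We next define the distance to the nearest unrelated curve. For $\gamma>0$ put $x_q=\gamma\lambda_q$ and
$$I(\gamma)=\frac12\sum_q\Big[\log(1+x_q)-\frac{x_q}{(1+x_q)^2}\Big],\qquad h(\gamma)^2=\sum_q\Big[\frac{\lambda_q}{1+x_q}+\frac{\lambda_q}{(1+x_q)^2}\Big].\tag{2.4}$$
The function $I$ increases from $0$ to $\infty$. We set $h_n=h(\gamma_n)$, where $I(\gamma_n)=\log n$. By Lemma 3.1 below, the distance from $Z$ to the nearest of $n$ independent copies is $(1+o_P(1))h_n$.

Finally we describe the nearby sites in the limit. For $H\in(0,1]$, let $(U_{\mathbf j})$ be the $\mathcal F$-valued fractional Brownian field obtained from (2.1) by replacing each $G_q(\cdot/s)$ with a centered Gaussian field of covariance $\frac12(|\mathbf j|^{2H}+|\mathbf j'|^{2H}-|\mathbf j-\mathbf j'|^{2H})$. Thus $U_{\mathbf j}$ has the law of $|\mathbf j|^HZ$. For $\tau>0$ put
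$$D_{\mathbf j}=\sqrt2\,\|U_{\mathbf j}\|/\tau,\qquad |\mathbf j|>\beta,$$
and put $D_{\mathbf j}=\infty$ if $\tau=0$.

Let $u_1\le\dots\le u_k$ be the $k$ smallest of the numbers $\min(D_{\mathbf j},1)$, and let $\nu$ be the number of them that are less than $1$. With weights $w_l$ computed as in (2.3) from $u_1,\dots,u_k$, define
$$\Phi(k)=1+\mathbb E\Big[\sum_{l\le k}w_l^2+\eta\sum_{\substack{l,l'\le\nu\\ l\ne l'}}w_lw_{l'}-2\eta\sum_{l\le\nu}w_l\Big].\tag{2.5}$$
The quantity that decides consistency is
$$\Lambda(\tau)=\frac{\eta}{K(1)}\sum_{\mathbf j\in\mathbb Z^M,\ |\mathbf j|>\beta}\mathbb E\,K\Big(\frac{\sqrt2\,|\mathbf j|^H\|Z\|}{\tau}\Big),\qquad\Lambda(0)=0.\tag{2.6}$$
It increases continuously from $0$ to $\infty$ (Lemma 3.5). We denote by $\tau_c$ the root of $\Lambda(\tau)=1/2$.

## 3. Consistency of the cross-validated kNN estimators

### 3.1. The conditional density estimator

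We use the following hypotheses. The letter $C$ denotes positive constants that do not depend on $n$.

- **(A1)** $\lambda_q>0$ for all $q$, and $\lambda_q=O(q^{-a})$ for some $a>1$.
- **(A2)** $\rho$ and $\rho_\varepsilon$ are continuous, $|\rho(t)|+|\rho_\varepsilon(t)|\le Ce^{-|t|/C}$, and $1-\rho(t)\sim|t|^{2H}$ as $t\to0$, for some $H\in(0,1]$.
- **(A3)** $\Psi$ is bounded and continuous. It is Lipschitz in its second argument, uniformly in the first, and $\sigma^2>0$.
- **(A4)** $K$ is continuous and nonincreasing on $[0,1]$, $K(1)>0$, and $K=0$ on $(1,\infty]$.
- **(A5)** $k_0\ge1$ is fixed, $\bar k_n\to\infty$ and $\bar k_n/n\to0$.
- **(A6)** $s_n^Hh_n\to\tau\in[0,\infty)$.

**Remark 3.1.** *Comments on the hypotheses.* Condition (A1) is only an upper bound, so exponential and irregular decay are allowed. Condition (A2) includes $\rho(t)=e^{-|t|^{2H}}$, and $H=1$ gives the correlation used in [6]. Condition (A4) includes the uniform kernel and the kernel used for the ozone data in [6], but it excludes kernels that vanish at $1$. Bounded $s_n$ corresponds to $\tau=0$ in (A6).

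**Theorem 3.1.** *Assume (A1)–(A6).*

*(i) If $\tau\le\tau_c$, then $\widehat k\to\infty$, $R(\widehat k)\to0$ and $CV(\widehat k)\to\sigma^2$ in probability.*

*(ii) If $\tau>\tau_c$, then the set $\mathcal K$ of minimizers of $\Phi$ on $\{k\ge k_0\}$ is finite and nonempty, and $\mathbb P(\widehat k\in\mathcal K)\to1$. Moreover*
$$R(\widehat k)=\frac{\sigma^2}{\widehat k}+o_P(1),\qquad CV(\widehat k)\xrightarrow{P}\sigma^2\min_{k\ge k_0}\Phi(k)<\sigma^2 .$$

Thus above the threshold the estimator is inconsistent, while the criterion reports an error smaller than the Bayes risk. The threshold does not depend on $k_0$, on the shape of $\rho_\varepsilon$ or, without nugget, on $\Psi$.

*Proof.* By Lemma 3.5 below, $\Phi(k)\to1$. If $\tau\le\tau_c$, then $\Phi(k)>1$ for every $k$. If $\tau>\tau_c$, then $\Phi(k)<1$ for all large $k$, so the minimum is attained on a finite set and is separated from the other values. Both assertions therefore follow from the next proposition. ∎

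**Proposition 3.1.** *Under (A1)–(A6),*
$$\max_{1\le k\le\bar k_n}\big|CV(k)-\sigma^2\Phi(k)\big|\xrightarrow{P}0,\qquad\max_{1\le k\le\bar k_n}\Big|R(k)-\frac{\sigma^2}k\Big|\xrightarrow{P}0 .$$

*Proof.* By Lemma 3.4 there is a sequence $L_n\to\infty$ such that both limits hold over $k\le L_n$. For $k>L_n$, Lemma 3.3 shows that $\max_kR(k)\to0$ in probability. Put $e_{\mathbf i}=Y_{\mathbf i}-m(Z_{\mathbf i})$. The triangle inequality gives
$$\max_{k>L_n}\Big|CV(k)^{1/2}-\Big(\frac1n\sum_{\mathbf i}\|e_{\mathbf i}\|^2\Big)^{1/2}\Big|^2\le\frac1n\sum_{\mathbf i}\max_{k>L_n}\|\widehat m_k^{-\mathbf i}(Z_{\mathbf i})-m(Z_{\mathbf i})\|^2 .$$
The right side tends to zero in $L^1$ by Lemma 3.3. It remains to use $n^{-1}\sum\|e_{\mathbf i}\|^2\to\sigma^2$ (Lemma 3.4) and $\Phi(k)\to1$ (Lemma 3.5). ∎

The lemmas are proved in the Appendix. To state them, put
$$\ell=h_n^{-1/H}\log^2n$$
and consider two kinds of *query* $z$.

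- A *new query* is a curve $z\sim\mu$ independent of the data. All sites are used, and all are called *remote*.
- A *deleted query* is $z=Z_{\mathbf i}$. The sites with $|\mathbf j-\mathbf i|>\beta$ are used. They are *remote* if $|\mathbf j-\mathbf i|>\ell$ and *local* otherwise.

Statements about deleted queries hold uniformly in $\mathbf i$. Lemmas 3.2–3.5 assume (A1)–(A6).

**Lemma 3.1.** *Assume (A1).*

*(a) For every integer $p\ge1$, $\sup_z\zeta_z(t)\le C_pt^p$. Also $\zeta_z(t+u)-\zeta_z(t)\le Cu$ for $t,u\in[0,1]$.*

*(b) For every $z$ and $p$ there is $t_0>0$ such that $\zeta_z(t')\le2(t'/t)^p\zeta_z(t)$ for $0<t'\le t\le t_0$.*

*(c) We have $h_n=n^{-o(1)}$ and $h_n^2=O((\log n)^{1-a})$. For every $\kappa\in(0,1)$,*
$$n\zeta_Z((1-\kappa)h_n)\xrightarrow{P}0,\qquad n\zeta_Z((1+\kappa)h_n)\xrightarrow{P}\infty .$$

**Lemma 3.2.** *(a) Fix $k$. For either kind of query, the $k$ nearest remote curves are at distances $(1+o_P(1))h_n$. With probability tending to one, their sites are more than $\ell$ apart from each other.*

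*(b) For a deleted query and $J\ge1/2$, the probability that some site with $J<|\mathbf j-\mathbf i|\le\ell$ has its curve within $2h_n$ of $Z_{\mathbf i}$ is at most $C/J+o(1)$. It tends to zero if $\tau=0$.*

**Lemma 3.3.** *Let $L_n\to\infty$. For either kind of query, the corresponding estimator satisfies*
$$\mathbb E\max_{L_n\le k\le\bar k_n}\|\widehat m_k(z)-m(z)\|^2\to0 .$$

**Lemma 3.4.** *For fixed $k$, $CV(k)\to\sigma^2\Phi(k)$ and $R(k)\to\sigma^2/k$ in probability. Also $n^{-1}\sum_{\mathbf i}\|e_{\mathbf i}\|^2\to\sigma^2$ in probability.*

**Lemma 3.5.** *The function $\Lambda$ is a continuous increasing bijection of $[0,\infty)$. If $\tau=0$, then $\Phi(k)=1+1/k$. If $\tau>0$, then*
$$k(\Phi(k)-1)>1-2\Lambda(\tau)\quad\text{for all }k,\qquad\lim_{k\to\infty}k(\Phi(k)-1)=1-2\Lambda(\tau).$$

For still longer correlations we prove only that the criterion remains too optimistic.

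**Proposition 3.2.** *Assume (A1)–(A5) and $s_n^Hh_n\to\infty$. Then $\limsup\mathbb E\,CV(\widehat k)\le(1-\eta)\sigma^2$. In particular, without nugget $CV(\widehat k)\to0$ in probability.*

### 3.2. The conditional mode estimator

We add one hypothesis.

- **(A7)** The responses are given by (2.2), with $r$ continuous. The kernel $\delta$ is a symmetric Lipschitz probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$.

Let $\widehat\theta(z)$ be a maximizer of the estimated density $\widehat m_{\widehat k}(z)$.

**Remark 3.2.** Condition (A7) implies (A3). The conditional mode is $r(z)$, and smoothing by $\delta$ does not move it. A fixed response bandwidth therefore causes no asymptotic bias in the mode.

**Theorem 3.2.** *Assume (A1)–(A7), and let $Z^{\mathrm{new}}\sim\mu$ be independent of the data. Then $\widehat\theta(Z^{\mathrm{new}})-r(Z^{\mathrm{new}})\to0$ in probability if and only if $\tau\le\tau_c$.*

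The proof is given in the Appendix.

## 4. Applications

### 4.1. Power-law eigenvalues and Brownian curves

Suppose that $\lambda_q\sim c_0q^{-a}$, and put $P=\pi/\sin(\pi/a)$. The sums over $q$ of $\log(1+x_q)$, $x_q/(1+x_q)$ and $x_q/(1+x_q)^2$ are Riemann sums. They are asymptotic to $(c_0\gamma)^{1/a}$ times $P$, $P/a$ and $P/a^2$, respectively. Hence (2.4) gives
$$h_n^2\sim\frac{2c_0}{a-1}\Big(\frac{P(a^2-1)}{2a^2}\Big)^a(\log n)^{1-a}.$$
The critical correlation length $(\tau_c/h_n)^{1/H}$ is therefore of order $(\log n)^{(a-1)/(2H)}$.

For Brownian curves in $L^2[0,1]$ we have $a=2$ and $c_0=\pi^{-2}$, so $h_n^2\sim9/(32\log n)$. Take $M=2$, $\rho(t)=e^{-|t|^2}$, the uniform kernel, $\beta=0$ and no nugget. Inverting the Cameron–Martin formula $\mathbb Ee^{-t\|Z\|^2}=(\cosh\sqrt{2t})^{-1/2}$ gives
$$\Lambda(\tau)=\sqrt2\sum_{\mathbf j\in\mathbb Z^2\setminus\{0\}}\ \sum_{p\ge0}\binom{-1/2}{p}\operatorname{erfc}\Big(\frac{(4p+1)|\mathbf j|}{2\tau}\Big).$$
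Numerically $\tau_c\approx0.398$, so the critical scale is about $0.75\sqrt{\log n}$.

This expression is about $2.0$ for $n=900$ and $2.8$ for $n=10^6$. The formula is asymptotic, so these values are only indicative. The scales used in [6] are $3$ and $5$. However, the simulated curves there form a two-parameter family, so our theorems do not apply to that experiment itself.

### 4.2. The size of the buffer

The series (2.6) converges, so $\Lambda(\tau)\to0$ as $\beta\to\infty$. Theorem 3.1 thus identifies exactly the buffers that work.

**Corollary 4.1.** *Under (A1)–(A6), cross-validation with buffer radius $\beta$ is consistent if and only if the sum (2.6) is at most $1/2$. For every finite $\tau$, this holds for all sufficiently large fixed $\beta$.*

When $\tau>0$, such a buffer is negligible compared with the correlation length $s_n\to\infty$. The nearest retained errors still have correlation tending to $\eta_0$ with the deleted one. This does no harm, because their curves are rarely selected. In the Brownian example, deleting the $3\times3$ block around each site raises $\tau_c$ from about $0.40$ to about $0.68$.

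Proposition 3.1 shows that, under (A6), forcing the lower end of the range of $k$ to infinity also restores consistency. No fixed lower end does so.

## 5. Conclusions

For Gaussian fields of curves satisfying (A1)–(A6), the kNN estimator has the limiting risk $\sigma^2/k$ of independent data, but its cross-validation criterion converges to $\sigma^2\Phi(k)$. The selected estimator is consistent exactly when $\Lambda(\tau)\le1/2$. Several cases are not covered by our proofs.

- *Other estimators and criteria.* We have not treated the local linear weights, the shrinking response bandwidth or the mode-based criterion of [6].
- *Kernels vanishing at the boundary.* The remote neighbors then receive vanishing raw weights, and a different analysis is needed.
- *Longer correlations.* When $s_n^Hh_n\to\infty$, Proposition 3.2 controls the criterion but not the risk of the selected estimator.

## Appendix

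We use two classical inequalities.

*Gebelein's inequality* [19]. Let $X,X'$ be jointly Gaussian with the same law, and suppose that their cross-covariance is $\varrho$ times their covariance. Then $|\operatorname{Cov}(f(X),g(X'))|\le|\varrho|\,(\operatorname{Var}f(X)\operatorname{Var}g(X'))^{1/2}$. Summing over coordinates extends this to Hilbert-valued $f,g$.

*The Gaussian Poincaré inequality* [20]. The covariance matrix of the errors has operator norm at most $Cs^M$. So if $F$ is Lipschitz in $\varepsilon_{\mathbf j}$ with constant $c_{\mathbf j}$ for each $\mathbf j$, then
$$\operatorname{Var}F\le Cs^M\sum_{\mathbf j}c_{\mathbf j}^2 .\tag{a1}$$

### Proof of Lemma 3.1

(a) The first $p$ coordinates of $Z$ have a bounded density, which gives the first bound. For the second, condition on all coordinates except the first two. The event $t<\|Z-z\|\le t+u$ confines these two to a set of area at most $3\pi u$.

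(b) Multiply the first $p$ coordinates of $x-z$ by $t/t'$. This maps $B(z,t')$ injectively into $B(z,t)$, with Jacobian $(t/t')^p$. If $t_0$ is small, the density of these $p$ coordinates varies by a factor at most $2$ on $B(z,t_0)$. The claim follows.

(c) Put $V(\gamma)=\sum_qx_q^2/(1+x_q)^2$, which increases to infinity. We have
$$\gamma I'(\gamma)=\frac12\sum_q\frac{x_q^2(x_q+3)}{(1+x_q)^3}\ge\frac{V(\gamma)}2,\qquad\gamma h(\gamma)^2\ge V(\gamma).$$
Hence $I(\gamma)/\log\gamma\to\infty$ and $h(\gamma)^2\ge1/\gamma$ for large $\gamma$, so $h_n\ge n^{-o(1)}$. By (A1), $I(\gamma)\le C\gamma^{1/a}$ and $h(\gamma)^2\le2\sum_q\min(\lambda_q,1/\gamma)\le C\gamma^{1/a-1}$. This gives the upper bound on $h_n$.

Let $z=\sum\sqrt{\lambda_q}g_q\phi_q$ have law $\mu$. For an independent copy $Z'$ put $X=\gamma\|Z'-z\|^2$. Then
$$A_z:=-\log\mathbb E\big[e^{-X/2}\mid z\big]=\frac12\sum_q\Big[\log(1+x_q)+\frac{x_qg_q^2}{1+x_q}\Big]$$
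has mean $I+\gamma h^2/2$ and variance $V/2$.

Tilt the law of $Z'$ by the density $e^{A_z-X/2}$. The coordinates of $Z'-z$ become independent normal variables with means $-\sqrt{\lambda_q}g_q/(1+x_q)$ and variances $\lambda_q/(1+x_q)$. The tilted mean and variance of $X$ are therefore
$$\sum_q\Big[\frac{x_q}{1+x_q}+\frac{x_qg_q^2}{(1+x_q)^2}\Big],\qquad\sum_q\Big[\frac{2x_q^2}{(1+x_q)^2}+\frac{4x_q^2g_q^2}{(1+x_q)^3}\Big].$$
After averaging over $z$, the tilted second moment of $X-\gamma h^2$ is at most $8V$.

Put $\omega=V^{3/4}$. With $\mu$-probability tending to one as $\gamma\to\infty$, we have $|A_z-I-\gamma h^2/2|\le\omega$, and the event $|X-\gamma h^2|\le\omega$ has tilted probability at least $1/2$. For such $z$, Chernoff's bound and the change of measure give
$$\zeta_z((1-\kappa)h)\le e^{-I-\kappa V/2+\omega},\qquad\zeta_z\big(h\sqrt{1+\omega/V}\big)\ge\tfrac12e^{-I-3\omega/2}.$$
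The first bound at $\gamma_n$ proves the first limit. Apply the second at $\gamma'=(1-\kappa)\gamma_n$. There $I(\gamma')\le\log n-\kappa V(\gamma')/2$ and $h(\gamma')\le h_n/(1-\kappa)$. Since $\kappa$ is arbitrary, the second limit follows. ∎

### Proof of Lemma 3.2

By Lemma 3.1(c), $\ell=n^{o(1)}$ and $\ell\le h_n^{-C}$. By (A2) and (A6), correlations at distance at least $\ell/2$ are $O(n^{-A})$ for every $A$.

Write $\rho_{\mathbf j}=\rho(\mathbf j/s)$. A correlation function that tends to zero has modulus less than one away from the origin. Hence $1-\rho_{\mathbf j}^2\ge C^{-1}\min(1,|\mathbf j/s|^{2H})$. Given $Z_{\mathbf 0}=x$, the curve $Z_{\mathbf j}$ has the law of $\rho_{\mathbf j}x+(1-\rho_{\mathbf j}^2)^{1/2}Z$. So Lemma 3.1(a) gives, for all $x,y$ and $\mathbf j\ne\mathbf 0$,
$$\mathbb P\big(Z_{\mathbf j}\in B(y,t)\mid Z_{\mathbf 0}=x\big)\le C_p\big\{(ts^H|\mathbf j|^{-H})^p+t^p\big\}.\tag{a2}$$
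Fix $p_0$ such that $Hp_0\ge M+1$ and $\ell^Mh_n^{p_0}\to0$. Let $\Xi_J(t)$ be the sum over $J<|\mathbf j|\le\ell$ of the right side of (a2) with $p=p_0$. Then
$$\Xi_J(t)\le C(t/h_n)^{p_0}\big\{\tau^{p_0}/J+o(1)\big\},\qquad J\ge1/2,\tag{a3}$$
where $o(1)$ does not depend on $t$. This proves (b). We prove (a) in four steps.

*Step 1: fixing and decoupling the query.* Every subsequence has a further subsequence along which the two limits in Lemma 3.1(c) hold for almost every $z$ and all $\kappa$. By dominated convergence, it suffices to condition on a query $z$ with this property. Constants may now depend on $z$.

For a deleted query, take an independent $Z'\sim\mu$ and put
$$\widetilde Z_{\mathbf j}=Z_{\mathbf j}-\rho_{\mathbf j-\mathbf i}(Z_{\mathbf i}-Z').$$
This field has the law of the original field and is independent of $Z_{\mathbf i}$. Outside an event of probability $O(n^{-2})$,
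$$\|\widetilde Z_{\mathbf j}-Z_{\mathbf j}\|\le n^{-2}\quad\text{at all remote sites}.\tag{a4}$$
For a new query put $\widetilde Z_{\mathbf j}=Z_{\mathbf j}$.

*Step 2: counting.* For $1\le T\le5\bar k_n$ define $t_T$ by $n\zeta_z(t_T)=T$. Since $\mu$ has full support, $t_T\to0$ uniformly in $T$. For fixed $T$ we have $t_T\sim h_n$. By Lemma 3.1(a), for large $n$,
$$t_T+2n^{-2}\le t_{T+1}.\tag{a5}$$
Also $n\zeta_z(2h_n)\ge1$ for large $n$. So Lemma 3.1(b), with $p=4p_0$, gives $t_T\le2h_n(2T)^{1/(4p_0)}$. By (a3),
$$\Xi_{1/2}(t_T)\le CT^{1/4}.\tag{a6}$$

Let $P_T$ count the ordered pairs of sites, diagonal included, that are at distance at most $\ell$ and have both curves $\widetilde Z$ in $B(z,t_T)$. Let $Q_T$ count the remote sites with $\widetilde Z_{\mathbf j}\in B(z,t_T)$. Then $\mathbb EP_T\le T(1+\Xi_{1/2}(t_T))$ and $\mathbb EQ_T\ge3T/4$. Gebelein's inequality, applied to the pairs at distance more than $\ell$, gives $\operatorname{Var}Q_T\le\mathbb EP_T+o(1)$. Therefore
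$$\mathbb EP_T\le CT^{5/4},\qquad\mathbb P(Q_T<T/4)\le CT^{-3/4}.\tag{a7}$$

*Step 3: absence of clusters.* Fix $T$, and put $t=t_T$ and $B=B(z,t)$. We claim that the off-diagonal part of $P_T$ has expectation tending to zero. This expectation is at most
$$T\sum_{0<|\mathbf j|\le\ell}\mathbb P(Z_{\mathbf j}\in B\mid Z_{\mathbf 0}\in B).$$
By (a3), the claim holds if $\tau=0$. If $\tau>0$, (a3) reduces it to showing that each fixed term tends to zero.

Let $\kappa\in(0,1)$. By (a2),
$$\mathbb P\big(\|Z_{\mathbf j}-Z_{\mathbf 0}\|\le\kappa t\mid Z_{\mathbf 0}\big)\le C\kappa^{p_0}+o(1).$$
Suppose instead that both curves lie in $B$ and are more than $\kappa t$ apart. By the parallelogram law, their midpoint is within $t(1-\kappa^2/8)$ of $z$. This midpoint has the law of $\alpha Z$, where $\alpha^2=(1+\rho_{\mathbf j})/2$, so that $1-\alpha=O(h_n^2)$. Since
$$\|\alpha Z-z\|\ge\alpha\|Z-z\|-(1-\alpha)\|z\|,$$
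this second event has probability at most $\zeta_z((1-\kappa^2/10)t)$ for large $n$. By Lemma 3.1(b), in which $p$ is arbitrary, this is $o(\zeta_z(t))$. Letting $\kappa\to0$ proves the claim.

*Step 4: conclusion.* Take $T\ge4k$. By (a4), (a5) and (a7), with probability at least $1-CT^{-3/4}-o(1)$, the $k$ nearest remote sites have both $Z_{\mathbf j}$ and $\widetilde Z_{\mathbf j}$ in $B(z,t_{T+1})$. By Step 3, they are then more than $\ell$ apart, except with probability $o(1)$. On the other hand, the expected number of curves $\widetilde Z_{\mathbf j}$ within $(1-\kappa)h_n$ of $z$ tends to zero. Since $t_{T+1}\sim h_n$, letting $T\to\infty$ proves (a). ∎

### Proof of Lemma 3.3

We keep the notation and the conditioning of the preceding proof. By (a7), $d_{\bar k_n}\le t_{4\bar k_n}+n^{-2}\to0$ with probability tending to one. As $m$ is bounded and continuous, the term $\sum_lw_l(m(Z_{\mathbf j_l})-m(z))$ tends to zero in $L^2$, uniformly in $k$. It remains to bound $\sum_lw_le_{\mathbf j_l}$.

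Let $\bar e_l=l^{-1}(e_{\mathbf j_1}+\dots+e_{\mathbf j_l})$ for $l\le\bar k_n$. Suppose that (a4) holds and that $Q_{4l}\ge l$. Then each remote site among the first $l$ has $\widetilde Z_{\mathbf j}\in B(z,t_{4l+1})$, and each local one has $Z_{\mathbf j}\in B(z,t_{4l+1})$. Let $N_l$ be the number of local sites with the latter property. By (a6), $\mathbb EN_l\le Cl^{1/4}$.

Given the curves, the $e_{\mathbf j}$ are centered and bounded. On the event just described, Gebelein's inequality gives
$$\mathbb E\big[\|\bar e_l\|^2\mid\text{curves}\big]\le C\,\frac{P_{4l+1}+1}{l^2}+C\,\frac{N_l}l .$$
Together with (a7), this shows that $\mathbb E\|\bar e_l\|^2\le Cl^{-3/4}$.

Fix $\kappa\in(0,1)$. Between consecutive points of the grid $\lceil(1+\kappa)^q\rceil$, the average $\bar e_l$ changes by at most $C\kappa$. Summing over the grid gives
$$\mathbb E\max_{l_0\le l\le\bar k_n}\|\bar e_l\|^2\le C\kappa^2+C_\kappa l_0^{-3/4}.$$
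The weights are nonincreasing and at most $C/k$. With $w_{k+1}=0$, summation by parts gives
$$\sum_{l\le k}w_le_{\mathbf j_l}=\sum_{l\le k}l(w_l-w_{l+1})\bar e_l .$$
This is a convex combination in which the indices $l<l_0$ have total mass at most $Cl_0/k$. Take $l_0=\lceil\sqrt{L_n}\rceil$, let $n\to\infty$, and then let $\kappa\to0$. ∎

### Proof of Lemma 3.4

By (a1), the conditional variance of $n^{-1}\sum\|e_{\mathbf i}\|^2$ given the curves is $O(s^M/n)$. By Gebelein's inequality, so is the variance of its conditional mean $n^{-1}\sum v(Z_{\mathbf i})$. This proves the last assertion.

*Step 1: concentration given the curves.* Put $\xi_{\mathbf i}=\|Y_{\mathbf i}-\widehat m_k^{-\mathbf i}(Z_{\mathbf i})\|^2$, which is bounded. Call $\mathbf i$ good if its $k$-th neighbor is within $2h_n$. By Lemma 3.2(a), the expected proportion of other sites tends to zero.

Let $\pi_{\mathbf j}$ be $1/n$ times the number of good sites $\mathbf i$ that equal $\mathbf j$ or have $\mathbf j$ among their $k$ neighbors. The sum $F=n^{-1}\sum_{\mathbf i\text{ good}}\xi_{\mathbf i}$ is Lipschitz in $\varepsilon_{\mathbf j}$ with constant $C\pi_{\mathbf j}$, and $\sum\pi_{\mathbf j}\le k+1$. The sites counted in $\pi_{\mathbf j}$ have curves within $4h_n$ of each other. Thus, by (a2),
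$$\mathbb E\max_{\mathbf j}\pi_{\mathbf j}^2\le\frac1{n^2}\sum_{\mathbf i,\mathbf i'}\mathbb P(\|Z_{\mathbf i}-Z_{\mathbf i'}\|\le4h_n)\le C\frac{\ell^M}n+C_ph_n^p .$$
By (a1), $\mathbb E\operatorname{Var}(F\mid\text{curves})\le Cs^M(\ell^M/n+C_ph_n^p)^{1/2}$. This tends to zero when $p$ is large. It remains to find the limit of $n^{-1}\sum\mathbb E[\xi_{\mathbf i}\mid\text{curves}]$.

*Step 2: the conditional mean.* If $\tau=0$, Lemma 3.2 shows that, with probability tending to one, all $k$ neighbors are remote, mutually distant and at distance $(1+o_P(1))h_n$. Hence $\mathbb E[\xi_{\mathbf i}\mid\text{curves}]=v(Z_{\mathbf i})(1+1/k)+o_P(1)$, and the result follows.

Let $\tau>0$, so that $s\to\infty$. Fix $J>\beta$, and discard the vanishing proportion of sites within $J$ of the boundary. By (A2) and (A6), the covariances of
$$\Big(Z_{\mathbf i},\ \big(h_n^{-1}(Z_{\mathbf i+\mathbf j}-Z_{\mathbf i})\big)_{\beta<|\mathbf j|\le J}\Big)\tag{a8}$$
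converge to those of $(Z,(\sqrt2\,U_{\mathbf j}/\tau))$, with $Z$ independent of $U$. All these covariances are scalar multiples of the covariance operator of $\mu$, so (a8) converges in law. The vectors (a8) at two sites more than $2\ell$ apart converge jointly to independent limits, since their cross-covariances are $O(h_n^{-2}n^{-A})$.

By Lemma 3.2, outside an event of probability $C/J+o(1)$, the neighbors of $Z_{\mathbf i}$ are of two types. Some lie at sites within $J$ of $\mathbf i$. The others are remote, mutually distant and at distance $(1+o_P(1))h_n$. The errors at $\mathbf i$ and at sites of the first type have pairwise correlations tending to $\eta_0$. All other correlations tend to zero, and all the neighboring curves approach $Z_{\mathbf i}$.

Expanding the square and using the continuity of $\Psi$, we can therefore approximate $\mathbb E[\xi_{\mathbf i}\mid\text{curves}]$, with $L^1$ error at most $C/J+o(1)$, by
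$$v(Z_{\mathbf i})\Big(1+\sum_{l\le k}w_l^2\Big)+c(Z_{\mathbf i})\Big(\sum_{\substack{l,l'\le\nu\\ l\ne l'}}w_lw_{l'}-2\sum_{l\le\nu}w_l\Big).\tag{a9}$$
Here $\nu$ and the weights are computed as in (2.5) from the norms of the increments in (a8), completed by ones.

Expression (a9) is a bounded function of (a8). It is continuous except where one of these norms equals $0$ or $1$, which has limiting probability zero. Ties cause no discontinuity, because (a9) depends only on the ordered norms. By asymptotic independence, the average of (a9) over the sites converges in $L^2$ to the expectation of its limit. As $J\to\infty$, this expectation tends to $\sigma^2\Phi(k)$, since $Z$ is independent of $U$.

*Step 3: the risk.* Call $z$ good if $d_k\le2h_n$. The $\mu$-measure of the good $z$ having $\mathbf j$ as a neighbor is at most $\zeta_{Z_{\mathbf j}}(2h_n)\le C_ph_n^p$. So (a1) applies as in Step 1, and $R(k)-\mathbb E[R(k)\mid\text{curves}]\to0$ in probability. For a new query, Lemma 3.2(a) shows that the weights tend to $1/k$ and that the errors are asymptotically uncorrelated. The conditional mean squared error is therefore $v(z)/k+o_P(1)$. It is bounded, and integration over $z$ gives $\sigma^2/k$. ∎

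### Proof of Lemma 3.5

By Lemma 3.1(a), the terms of (2.6) are $O(\tau^p|\mathbf j|^{-Hp})$ for every $p$. The law of $\|Z\|$ has no atoms and charges every interval of $(0,\infty)$. With (A4), these facts give the stated properties of $\Lambda$. The case $\tau=0$ is immediate.

Let $\tau>0$, and put
$$N=\#\{\mathbf j:D_{\mathbf j}<1\},\qquad S=K(1)^{-1}\sum_{|\mathbf j|>\beta}K(D_{\mathbf j}).$$
Then $N\le S$ and $\eta\,\mathbb ES=\Lambda(\tau)$. The denominator of the weights is at least $kK(1)$, and $K(u_l/u_k)\le K(u_l)$ because $u_k\le1$. Hence
$$k\sum_{l\le\nu}w_l\le S,$$
with strict inequality when $N>k$. This event has positive probability, because a centered Gaussian vector charges every neighborhood of zero. Also $k\sum_lw_l^2\ge1$ by the Cauchy–Schwarz inequality. Inserting these bounds in (2.5) gives the strict inequality.

Now let $k\to\infty$. Since $N<\infty$ almost surely, eventually $u_k=1$ and $\nu=N$. Then $k\sum_lw_l^2\to1$ boundedly, and $k\sum_{l\le\nu}w_l\to S$. The remaining sum satisfies
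$$k\sum_{\substack{l,l'\le\nu\\ l\ne l'}}w_lw_{l'}\le S\min(1,S/k).$$
Dominated convergence gives the limit. ∎

### Proof of Proposition 3.2

Fix $k\ge k_0$, and now take $\ell=s\log^2n$. The bound (a2) does not use (A6), and (a4) holds with this $\ell$. Except for a vanishing proportion of sites $\mathbf i$, there are $k$ retained sites at bounded distance from $\mathbf i$. Hence $d_k=O_P(s^{-H})$.

Fix $A,\kappa>0$ and put $t=As^{-H}$, so that $t=o(h_n)$. By (a2), the expected number of sites with $\kappa s<|\mathbf j-\mathbf i|\le\ell$ and curve within $t$ of $Z_{\mathbf i}$ is $O(\ell^Mt^p)$. This tends to zero for large $p$, because $s$ exceeds a positive power of $\log n$. By (a4) and Lemma 3.1(c), with probability tending to one no remote curve is within $t$ either.

Thus the $k$ neighbors lie within $o_P(s)$ of $\mathbf i$, and all the errors involved have pairwise correlations tending to $\eta_0$. It follows that
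$$\mathbb E[\xi_{\mathbf i}\mid\text{curves}]=\big(v(Z_{\mathbf i})-c(Z_{\mathbf i})\big)\Big(1+\sum_lw_l^2\Big)+o_P(1).$$
Therefore $\limsup\mathbb E\,CV(\widehat k)\le(1-\eta)\sigma^2(1+C/k)$. Let $k\to\infty$. ∎

### Proof of Theorem 3.2

Suppose that $\tau\le\tau_c$. By Theorem 3.1, $\widehat m_{\widehat k}(Z^{\mathrm{new}})-m(Z^{\mathrm{new}})\to0$ in $L^2(\mathbb R)$, in probability. Both functions have Lipschitz constants bounded in terms of $b$ and $\delta$, so the convergence is also uniform.

The function $m(z)$ is the translate by $r(z)$ of the convolution of the normal density with a mixture of centered uniform densities. This convolution is continuous, vanishes at infinity and has its unique maximum at $0$. Hence $\widehat\theta(Z^{\mathrm{new}})-r(Z^{\mathrm{new}})\to0$ in probability.

Suppose that $\tau>\tau_c$, and let $k^*=\max\mathcal K$. By Lemma 3.2(a), the errors at the $k^*$ nearest sites converge in law to independent standard normal variables. The values of $r$ at their curves approach $r(Z^{\mathrm{new}})$.

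With limiting probability $\mathbb P(\varepsilon>b+2)^{k^*}>0$, all these errors exceed $b+2$. On this event, except with probability $o(1)$, we have $\widehat k\le k^*$ and the estimated density vanishes on $(-\infty,r(Z^{\mathrm{new}})+1]$. Thus
$$\liminf\mathbb P\big(\widehat\theta(Z^{\mathrm{new}})-r(Z^{\mathrm{new}})>1\big)>0,$$
and the mode estimator is inconsistent. ∎
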